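\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\bW}{\mathbf W}
\newcommand{\bV}{\mathbf V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}

\title{Same Modulus, Same Circuit: Rigidity of Single-Qubit\\ Re-Uploading from a Difference of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single qubit with $E$ re-uploading layers computes a trigonometric polynomial of degree at most $E$. Poppel et al.\ proved that this
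circuit is rigid: near gates whose coefficient Jacobian has full rank, the function fixes the gates up to gauge rotations, and so fixes the
conditioning. Their proof compares a level set and a group orbit as manifolds. We give a proof by linear algebra. The function determines
the moduli of the two output amplitudes. A difference of squares and the rank--nullity theorem show that nearby amplitudes of equal modulus
differ by a constant phase, and a leading coefficient then determines the gates one at a time. The proof needs no inverse or implicit
function theorem, no orbit dimension and no polynomial roots. It also shows that the second hypothesis of the original theorem is
redundant, and it gives the neighbourhood an explicit radius.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A qubit that alternates $E$ encoding rotations with $E+1$ trainable gates (the \emph{serial} circuit) outputs a Fourier series with $2E+1$
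real coefficients~\citep{schuld2021}. The gates have $3E+3$ parameters, so many choices give the same function. Some of this freedom is
plain to see: a rotation about the encoding axis, for instance, can be passed from a gate to its neighbour. The rigidity theorem of
\citet[Theorem~4.1]{poppel2026} says that near a point where the coefficient Jacobian $J$ has full rank, such \emph{gauge rotations} are
the only freedom. Their account of why the circuit is hard to train builds on this result.

Their proof is geometric and has four steps. The regular value theorem makes the set of realisations locally a manifold of dimension $E+2$.
An induction along the circuit, run forwards or backwards according to a hypothesis on the end gates, shows that the $E+2$ gauge generators
are independent. The inverse function theorem then makes the gauge orbit open in that manifold. Finally the argument is repeated at all
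nearby points, and a chart with connected level sets turns local constancy of $JJ^\top$ into a statement about a whole neighbourhood.

We replace these four steps by a direct comparison of two circuits. The output has high degree in the gates, but it is only quadratic in
the amplitudes of the final state. For a quadratic map, the difference of two values is \emph{exactly} the derivative at the midpoint
applied to the difference of the arguments. A rank condition therefore gives uniqueness with no error term to control. This yields three
results.
\begin{enumerate}
  \item An elementary proof of the full rigidity theorem (Theorem~\ref{thm:rigid}), which relies on no cited result.
  \item The hypothesis on the end gates is never used, and in fact follows from full rank (Proposition~\ref{prop:more}(i)).
  \item The neighbourhood can be taken to have radius $\sigma_{\min}(J)/(4\sqrt{E+1})$ (Proposition~\ref{prop:more}(ii)).
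\end{enumerate}

\section{Related work}
\label{sec:related}
\emph{Rigidity.} The theorem, and the only earlier proof we know, are due to \citet[Appendix~A.4]{poppel2026}. We keep their short
computation of how $J$ changes under a gauge rotation (their Lemma~A.11). They also factor $J$ through the amplitudes (their
Proposition~A.21), for the purpose of bounding its conditioning. In the proof of their Theorem~A.22 they find the kernel of the outer factor
from the location of roots and conclude that it is onto. We use that dimension count in the other direction.

\emph{Phase retrieval.} Recovering a constant phase from the sum and the difference of two signals is a known device. Our
Lemma~\ref{lem:mid} is the argument of \citet[Theorem~4, (c)$\Rightarrow$(a)]{bandeira2014}, who trace it to Mukherjee. They assume a rank
condition at every nonzero vector and obtain global injectivity; we need the condition at one midpoint. The linearisation of
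$p\mapsto|p|^2$ also underlies the Newton method of \citet{wilson1969} for spectral factorisation.

\emph{Quantum signal processing.} Reading off the outermost gate from a leading coefficient is called layer stripping. Our
Lemma~\ref{lem:strip} is a form of the uniqueness statement in \citet[Theorem~2]{haah2019}; see \citet[Theorem~1]{wang2022} for symmetric
phases. \citet[Lemma~A.17]{poppel2026} strip layers from two circuits whose amplitudes are assumed to have the same roots. What we add is
the link between these tools: full rank of $J$ supplies the hypotheses of both lemmas throughout a neighbourhood, and together they give
rigidity.

\section{Setting}
\label{sec:setting}
Let $E\ge1$, let $\sigma=(X,Y,Z)$ be the Pauli matrices, and let $P_\pm=|{\pm}\rangle\langle{\pm}|$ project onto the eigenvectors of $X$.

\begin{definition}[Serial circuit]
With $z=e^{ix/2}$, the encoding gate is $S(x)=e^{-ixX/2}=z^{-1}P_++zP_-$. Gates $\bW=(W_0,\dots,W_E)\in\mathrm{SU}(2)^{E+1}$ define
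\[
U_{\bW}(x)=W_E\,S(x)\,W_{E-1}\cdots S(x)\,W_0,\qquad f_{\bW}(x)=\langle0|U_{\bW}(x)^\dagger Z\,U_{\bW}(x)|0\rangle .
\]
\end{definition}

\paragraph{Amplitudes.} The entries of $U_{\bW}$ lie in the space
\[
\cA=\Bigl\{p=\textstyle\sum_{k=0}^Ep_kz^{2k-E}:\ p_k\in\mathbb C\Bigr\},\qquad \dim_{\mathbb R}\cA=2E+2,
\]
which we equip with the supremum norm. Since $U_{\bW}(x)\in\mathrm{SU}(2)$, there are \emph{amplitudes} $a=a_{\bW}$ and $b=b_{\bW}$ in
$\cA$ with
\begin{equation}
\label{eq:amp}
U_{\bW}=\begin{pmatrix}a&-\bar b\\ b&\bar a\end{pmatrix},\qquad f_{\bW}=2|a|^2-1=1-2|b|^2 .
\end{equation}
Let $\cT$ be the space of real trigonometric polynomials of degree at most $E$, of dimension $2E+1$. It contains $\re(\bar ph)$ for all
$p,h\in\cA$, and hence contains $f_{\bW}$.

\paragraph{Coefficient Jacobian.} Perturb the gates by $W_l\mapsto W_le^{i\theta_l\cdot\sigma}$ with $\theta_l\in\mathbb R^3$. The
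derivative of $f$ at $\theta=0$ is a linear map $J(\bW):\mathbb R^{3E+3}\to\cT$. As in \citet{poppel2026}, its matrix is taken in the
coordinates $(c_0,\sqrt2\re c_1,\sqrt2\im c_1,\dots,\sqrt2\im c_E)$ of $\sum_kc_ke^{ikx}$. These are orthonormal for the norm
$\|\tau\|^2=\int_{-\pi}^{\pi}\tau^2\frac{dx}{2\pi}$ on $\cT$. \emph{Full rank} means $\rank J=2E+1$, that is, $J$ is onto.

\paragraph{Gauge rotations.} For real $s_0,\dots,s_{E+1}$ put $G_l=e^{is_lX}$ if $1\le l\le E$, and $G_l=e^{is_lZ}$ if $l\in\{0,E+1\}$. The
maps $W_l\mapsto G_{l+1}W_lG_l^\dagger$ ($0\le l\le E$) form the group of \emph{gauge rotations}. The inner factors commute with $S(x)$ and
cancel, so $U$ becomes $G_{E+1}UG_0^\dagger$ and
\begin{equation}
\label{eq:gauge}
(a,b)\longmapsto\bigl(e^{i(s_{E+1}-s_0)}a,\ e^{-i(s_{E+1}+s_0)}b\bigr).
\end{equation}
Thus gauge rotations preserve $f$, and they can multiply $a$ and $b$ by any two constant phases.

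\section{Rigidity from a difference of squares}
\label{sec:rigid}
Near a point of full rank, two circuits that compute the same function are the same circuit up to gauge.

\begin{theorem}[Rigidity]
\label{thm:rigid}
Suppose $\rank J(\bW)=2E+1$. There is a neighbourhood $\cN$ of $\bW$ for which the following hold.
\textup{(i)} Any $\bV,\bV'\in\cN$ with $f_{\bV}=f_{\bV'}$ differ by a gauge rotation.
\textup{(ii)} For each gauge rotation $g$ there is an orthogonal matrix $O$ with $J(g\bV)=J(\bV)\,O$ for all gates $\bV$.
\textup{(iii)} For $\bV\in\cN$, the function $f_{\bV}$ determines $J(\bV)J(\bV)^\top$ and the singular values of $J(\bV)$.
\end{theorem}
This contains Theorem~4.1 of \citet{poppel2026}, whose first claim is the case $\bV=\bW$ of (i). They assume in addition that the input
state $W_0|0\rangle$ or the readout axis $W_E^\dagger ZW_E$ is off the encoding axis. The proof uses one auxiliary notion.

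\begin{definition}[Regular amplitude]
\label{def:regular}
An element $p\in\cA$ is \emph{regular} if the real-linear map $R_p:\cA\to\cT$, $R_ph=\re(\bar ph)$, is onto.
\end{definition}

\begin{proof}[Proof sketch of Theorem~\ref{thm:rigid}]
By \eqref{eq:amp}, $J$ factors through $R_a$, so $a$ is regular, as is every $m$ near $a$. By rank--nullity, $\ker R_m$ is then the real line
through $im$. Nearby amplitudes $p,q$ of equal modulus, with midpoint $m$, satisfy $0=|q|^2-|p|^2=2R_m(q-p)$, so they differ by a constant
phase. The same holds near $b$. After a gauge rotation the two circuits therefore have the same unitary, and its leading coefficient fixes
the gates one by one. Full proof: Appendix~\ref{app:rigid}.
\end{proof}

\section{Full rank controls the end gates and the neighbourhood}
\label{sec:more}
Regularity also explains why no second hypothesis is needed, and it can be made quantitative. Neither fact is used in the proof of
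Theorem~\ref{thm:rigid}. Write $\sigma_{\min}$ for the $(2E+1)$-th singular value of $J(\bW)$.

\begin{proposition}[End gates and radius]
\label{prop:more}
Suppose $\rank J(\bW)=2E+1$.
\textup{(i)} If $W_0|0\rangle$ is an eigenvector of $X$, then $W_E^\dagger ZW_E\neq\pm X$.
\textup{(ii)} Theorem~\ref{thm:rigid} holds with $\cN=\{\bV:\sum_l\|V_l-W_l\|_{\rm op}<r\}$, where $r=\sigma_{\min}/(4\sqrt{E+1})$.
\end{proposition}
\begin{proof}[Proof sketch]
With both ends on the encoding axis, one amplitude loses its two extreme coefficients and cannot be regular. For (ii), $R_a$ and $R_b$ have
right inverses of norm at most $1/r$, so they stay onto under perturbations smaller than $r$. Full proof: Appendix~\ref{app:more}.
\end{proof}

\section{Discussion and limitations}
\label{sec:discussion}
The geometric proof has to account for all $E+2$ directions in the kernel of $J$, and then pass from tangent spaces to actual gates. On
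the level of one amplitude the kernel is a single line, with the evident generator $ip$, so no independence has to be checked. The passage
from the kernel to actual amplitudes is an algebraic identity. Because that identity treats the two circuits symmetrically, it covers all
nearby pairs at once and needs no connectedness argument. Beyond the chain rule and continuity, the only analytic fact used is that a
small perturbation of a surjective matrix is surjective.

\emph{Limitations.} The theorem is local, and the radius in Proposition~\ref{prop:more} is small where $J$ is badly conditioned; we do not
claim that it is sharp. The argument is specific to one qubit, where the output fixes the modulus of each amplitude. It does not compare
distant realisations of a function, which is the subject of the branch analysis and the experiments of \citet{poppel2026}.

\section{Conclusion}
\label{sec:conclusion}
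Rigidity of the serial circuit comes down to two uniqueness statements. Near a point of full rank the function determines the amplitudes
up to phases, by a difference of squares. The amplitudes determine the gates up to gauge, by a leading coefficient.

\appendix
\section{Proofs}
\label{app:proofs}
The proofs use only Section~\ref{sec:setting} and Definition~\ref{def:regular}.

\subsection{Rigidity}
\label{app:rigid}
\noindent\textbf{Theorem~\ref{thm:rigid} (restated).} \emph{Suppose $\rank J(\bW)=2E+1$. There is a neighbourhood $\cN$ of $\bW$ for which
the following hold.
\textup{(i)} Any $\bV,\bV'\in\cN$ with $f_{\bV}=f_{\bV'}$ differ by a gauge rotation.
\textup{(ii)} For each gauge rotation $g$ there is an orthogonal matrix $O$ with $J(g\bV)=J(\bV)\,O$ for all gates $\bV$.
\textup{(iii)} For $\bV\in\cN$, the function $f_{\bV}$ determines $J(\bV)J(\bV)^\top$ and the singular values of $J(\bV)$.}

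\begin{lemma}[Midpoint]
\label{lem:mid}
If $p,q\in\cA$ satisfy $|p|\equiv|q|$ and $m=(p+q)/2$ is regular, then $q$ is $p$ times a constant phase.
\end{lemma}
\begin{proof}
The kernel of $R_m$ has dimension $(2E+2)-(2E+1)=1$, so it is spanned by its nonzero element $im$. It contains $q-p$, because
\[
2R_m(q-p)=\re\bigl[(\bar q+\bar p)(q-p)\bigr]=|q|^2-|p|^2=0 .
\]
Hence $q-p=it(q+p)$ for some real $t$, that is, $q=\frac{1+it}{1-it}\,p$.
\end{proof}

\begin{lemma}[Layer stripping]
\label{lem:strip}
If $U_{\bV}=U_{\bV'}$ and $a=a_{\bV}$ is regular, then $\bV$ and $\bV'$ differ by a gauge rotation.
\end{lemma}
\begin{proof}
If $a_0=a_E=0$, no $R_ah$ would contain the frequency $E$. So $a_E$ and $\bar a_0$ are not both zero. By \eqref{eq:amp} they are the
diagonal entries of the $z^E$-coefficient of $U_{\bV}=U_{\bV'}$, whence
\[
V_EP_-V_{E-1}\cdots P_-V_0\;=\;V'_EP_-V'_{E-1}\cdots P_-V'_0\;\neq\;0 .
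\]
The range of this matrix is spanned by $V_E|{-}\rangle$ and also by $V'_E|{-}\rangle$. Thus $V_E^\dagger V'_E\in\mathrm{SU}(2)$ has the
eigenvector $|{-}\rangle$, so it equals $e^{isX}$ for some real $s$. Moving this factor from $V'_E$ into $V'_{E-1}$ is a gauge rotation that
keeps $U_{\bV'}$ and makes $V'_E=V_E$. Cancel $V_ES(x)$ from both unitaries. The shorter products are equal, and their
$z^{E-1}$-coefficient is nonzero, being a right factor of the matrix above. So the step can be repeated, without touching the gates already
matched. After $E$ steps the remaining identity is $V'_0=V_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
(i) Let $a,b$ be the amplitudes of $\bW$, and $\dot a,\dot b\in\cA$ their derivatives in a direction $\theta$. Differentiating
\eqref{eq:amp} gives
\begin{equation}
\label{eq:chain}
J(\bW)\,\theta=4R_a\dot a=-4R_b\dot b .
\end{equation}
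Since $J(\bW)$ is onto, $a$ and $b$ are regular. Surjectivity is an open condition, so $a$ and $b$ are the centres of open balls $B_a$ and
$B_b$ of regular elements. Let $\cN=\{\bV:a_{\bV}\in B_a,\ b_{\bV}\in B_b\}$, an open set containing $\bW$.

Take $\bV,\bV'\in\cN$ with the same function. By \eqref{eq:amp}, $|a_{\bV}|\equiv|a_{\bV'}|$ and $|b_{\bV}|\equiv|b_{\bV'}|$. Balls are convex,
so by Lemma~\ref{lem:mid} each pair differs by a constant phase. By \eqref{eq:gauge}, a gauge rotation of $\bV'$ removes both phases. Then
$U_{\bV}=U_{\bV'}$, and Lemma~\ref{lem:strip} applies.

(ii) Define $O_l$ by $(O_lv)\cdot\sigma=G_l^\dagger(v\cdot\sigma)G_l$. It is orthogonal, since $(v\cdot\sigma)^2=|v|^2I$, and
\[
(G_{l+1}V_lG_l^\dagger)\,e^{i\theta_l\cdot\sigma}=G_{l+1}\bigl(V_l\,e^{i(O_l\theta_l)\cdot\sigma}\bigr)G_l^\dagger .
\]
With $O=\mathrm{diag}(O_0,\dots,O_E)$, the gates $g\bV$ perturbed by $\theta$ thus compute the same function as $\bV$ perturbed by
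$O\theta$. Differentiating gives $J(g\bV)=J(\bV)O$.

(iii) follows from (i), (ii) and $OO^\top=I$.
\end{proof}

\subsection{End gates and radius}
\label{app:more}
\noindent\textbf{Proposition~\ref{prop:more} (restated).} \emph{Suppose $\rank J(\bW)=2E+1$.
\textup{(i)} If $W_0|0\rangle$ is an eigenvector of $X$, then $W_E^\dagger ZW_E\neq\pm X$.
\textup{(ii)} Theorem~\ref{thm:rigid} holds with $\cN=\{\bV:\sum_l\|V_l-W_l\|_{\rm op}<r\}$, where $r=\sigma_{\min}/(4\sqrt{E+1})$.}

\begin{proof}
(i) The extreme coefficients of $U_{\bW}|0\rangle$ are
\[
(a_0,b_0)^\top=W_EP_+\cdots P_+W_0|0\rangle,\qquad (a_E,b_E)^\top=W_EP_-\cdots P_-W_0|0\rangle .
\]
If $W_0|0\rangle$ is an eigenvector of $X$, one of these vectors vanishes. If also $W_E^\dagger ZW_E=\pm X$, then $W_E|{+}\rangle$ and
$W_E|{-}\rangle$ are eigenvectors of $Z$, so the other vector has a zero entry. Hence $a_0=a_E=0$ or $b_0=b_E=0$. By \eqref{eq:chain}, no
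$J(\bW)\theta$ then contains the frequency $E$, which contradicts full rank.

(ii) Let $p\in\cA$ with $\|p-a\|_\infty<r$, and let $0\neq\tau\in\cT$. Write $\tau=J(\bW)\theta$ with $|\theta|\le\|\tau\|/\sigma_{\min}$. All
factors of $U_{\bW}$ are unitary, so the product rule gives $\|\dot a\|_\infty\le\sum_l|\theta_l|\le\sqrt{E+1}\,|\theta|$. By
\eqref{eq:chain}, $h=4\dot a$ satisfies $R_ah=\tau$ and $\|h\|_\infty\le\|\tau\|/r$. Therefore
\[
\|\tau-R_ph\|=\bigl\|\re[(\bar a-\bar p)h]\bigr\|\le\|a-p\|_\infty\|h\|_\infty<\|\tau\| ,
\]
so $\tau$ is not orthogonal to the range of $R_p$. As $\tau$ was arbitrary, $p$ is regular. The same argument applies to $b$, with
$h=-4\dot b$. The balls $B_a$ and $B_b$ in the proof of Theorem~\ref{thm:rigid} may thus be given radius $r$. Finally, exchanging the gates
one at a time shows that $\|U_{\bV}(x)-U_{\bW}(x)\|_{\rm op}\le\sum_l\|V_l-W_l\|_{\rm op}$. So the amplitudes of every $\bV$ in the stated
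set lie in these balls.
\end{proof}

\end{document}
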